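\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\One}{\textsc{One}}
\newcommand{\All}{\textsc{All}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{When greed first fails:\\ the all-heads coin game with rare heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In the all-heads coin game, $n$ coins with heads probability~$p$ are
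  flipped repeatedly, and every round must yield at least one head to
  set aside.  We ask for how many coins it is optimal to take every
  head, and how much better one can do beyond that number.  We answer
  both questions in the limit $p\to0$.  The greedy strategy is exactly
  optimal if and only if $n\le N(p)$, where
  $N(p)=\gamma/p^2+O(1/p)$ and $\gamma\approx8.741$ is an explicit
  integral.  The term of order $1/p$ oscillates.  The largest relative
  gain of optimal over greedy play, taken over all~$n$, is asymptotic
  to an explicit multiple of $e^{-\gamma/p}$.  The limit as
  $n\to\infty$ of the optimal winning probability is asymptotic to an
  explicit multiple of $p^{-1/2}e^{-\kappa/p}$, with
  $\kappa\approx1.152$.  The constants $\kappa$ and~$\gamma$ come from
  saddle points at $\log2$ and $\log2+2\pi i$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{A note on authorship and verification.}
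This text was written by an AI system, and its proofs have not been
machine-checked.  Decimal values of constants were evaluated without
software.  No proof depends on them.

\subsection{The game}

Let $0<p<1$ and $q=1-p$.  A player holds $n$ coins, which show heads
independently with probability~$p$.  A round consists of flipping all
coins still held and setting aside one or more of those that show
heads.  A round without a head loses the game, and setting aside the
last coin wins it.  We use the names from~\cite{Pf}: the greedy
strategy \All{} sets aside every head, while \One{} sets aside a single
head unless it can win at once.

When heads are rare, it seems wasteful ever to flip one again.  Our
question is how many coins it takes before doing so pays, and how much
it then pays.

\paragraph{Relation to prior work.}
The game descends from Breitner's question whether one should ever
re-roll a six in a similar dice game~\cite{Br}.  As reported
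in~\cite{vD}, the user joriki found a position with $200$ dice where one
should.  Van Doorn~\cite{vD} analysed the version with coins in which
the expected number of heads is maximised, mainly for $p\ge\frac12$.
For the all-heads objective, Pfaffelhuber~\cite{Pf} proved that \One{}
is optimal for $p\ge\frac12$, found the limiting value there, and
expanded the value to first order in $\frac12-p$.  He records, with
credit to van Doorn, that for $p<\frac12$ the strategy \All{} fails to
be optimal for some~$n$.  His computations for $p=0.35$ and $p=0.25$,
which reach $n=20$, show no such failure.  We know of no earlier
estimate of its location or size for small~$p$.

The strategy \All{} wins precisely when the times of the coins' first
heads take every value from~$1$ up to their maximum.  Such
\emph{complete} geometric samples were studied by Hitczenko and
Knopfmacher~\cite{HK}; see also \cite{AK,GH}.  For fixed~$p$,
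oscillations in $\log n$ are a familiar feature of that literature, and
Poisson and Mellin transforms are the standard tools~\cite{JS}.  We use
the same tools.  What we need in addition is the size of the oscillation
as $p\to0$, an expansion that is uniform in $n$ and~$p$, and a way to
pass from greedy to optimal play.

\subsection{The Bellman equation and the results}

We suppress $p$ from the notation.  Let $w_n$ be the optimal winning
probability and $b_n$ the winning probability of \All, with
$w_0=b_0=1$.  If $J_n\sim\mathrm{Bin}(n,q)$ denotes the number of tails,
then for $n\ge1$
\begin{equation}\label{eq:bellman}
  w_n=\E\Bigl[\max_{J_n\le m<n}w_m;\ J_n<n\Bigr],
  \qquad
  b_n=\E\bigl[b_{J_n};\ J_n<n\bigr].
\end{equation}
In particular $w_n\ge(1-q^n)w_{n-1}\ge w_{n-1}-q^n$, so
$W(p):=\lim_n w_n$ exists.  The sequence $b_n$ need not converge, but by
Lemma~\ref{lem:poisson} it has a logarithmic mean
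\[
  \bar b:=\lim_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\frac{b_k}{k}.
\]

Put $u_0=\log2$ and $u_1=\log2+2\pi i$, and define
\begin{align*}
  \kappa&:=\log2-\int_{\log2}^\infty\frac{\log(1-e^{-x})}{x}\,dx
     \approx1.152,
  &A_0&:=2\sqrt{u_0/|u_1|}\approx0.662,\\
  \gamma&:=\int_{\log2}^\infty
     \frac{4\pi^2\log(e^x-1)}{x(x^2+4\pi^2)}\,dx\approx8.741,
  &A&:=A_0\,e^{2\pi^2/\gamma}\approx6.34.
\end{align*}
Since $0<\log(e^x-1)<x$ for $x>\log2$, we have $0<\gamma<\pi^2$.
Theorems~\ref{thm:threshold} and~\ref{thm:gain} show that $w_n=b_n$
exactly when $n\le N(p)$, and that as $p\to0$
\begin{gather*}
  N(p)=\frac{\gamma}{p^2}+O\Bigl(\frac1p\Bigr),
  \qquad
  W(p)\sim\sqrt{\frac{\pi}{p\log2}}\;e^{\kappa/2-\kappa/p},\\
  \frac{W(p)}{\bar b}-1\sim A\,e^{\gamma/2-\gamma/p},
  \qquad
  \sup_n\frac{w_n}{b_n}-1\sim2A\,e^{\gamma/2-\gamma/p}.
\end{gather*}
Asymptotically, all of the advantage $W(p)-\bar b$ can be collected by
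switching once from \One{} to \All.

Throughout we write
\[
  h:=-\log q,\qquad \omega:=2\pi/h,\qquad \eps:=e^{-\gamma/h}.
\]
Thus $p\le h$, $1/p=1/h+\frac12+O(h)$ and
$\eps\sim e^{\gamma/2-\gamma/p}$.  Unless stated otherwise, asymptotic
notation refers to $p\to0$, and estimates are asserted for all
sufficiently small~$p$.  The letters $C$ and $\eta$ denote positive
constants that may change from line to line.  Like all implied
constants, they depend on neither $n$ nor~$p$.

\subsection{Outline}

Section~\ref{sec:few} reduces optimality of \All{} to monotonicity of
$b_n$, and proves monotonicity for $n=O(1/p)$.  Section~\ref{sec:osc}
shows that the oscillation of $b_n$ has relative size of order~$\eps$.
Section~\ref{sec:many} shows that it is superimposed on a decreasing
trend, whose deviation from its limit is of order $q^n$ when $nh^2$ is
of order one.  The two balance at $n=\gamma/h^2$.
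Section~\ref{sec:gain} treats optimal play beyond that point.
Sections~\ref{sec:numerics} and~\ref{sec:discussion} contain a comparison
with data and some open questions.

\section{Few coins: \texorpdfstring{$n=O(1/p)$}{n = O(1/p)}}\label{sec:few}

\begin{definition}
  The \emph{greedy threshold} is
  $N=N(p):=\inf\{n\ge1:b_n>b_{n-1}\}$.
\end{definition}

\begin{lemma}\label{lem:N}
  For every $p\in(0,1)$ we have $w_n=b_n$ if $n\le N$, and $w_n>b_n$ if
  $n>N$.
\end{lemma}

\begin{proof}
  If $n\le N$, then $b_0\ge\dots\ge b_{n-1}$, so by induction the
  maximum in~\eqref{eq:bellman} equals $b_{J_n}$.  If $n>N$, the maximum
  is always at least $b_{J_n}$, and on the event $J_n=N-1$ it is at least
  $b_N>b_{N-1}$.
\end{proof}

For $f_n:=b_n/(n!\,p^n)$, the greedy recursion becomes
\begin{equation}\label{eq:f}
  f_n=\sum_{l=1}^n\frac{q^{n-l}f_{n-l}}{l!}\quad(n\ge1),\qquad f_0=1.
\end{equation}
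We use the following case of Shanbhag's lemma~\cite{Sh}, a discrete form
of the Choquet--Deny theorem.  Suppose that $\mu_l>0$ for $l\ge1$, that
$x_0=1$, and that the nonnegative numbers $x_j$ satisfy
$x_j=\sum_{l\ge1}\mu_lx_{j+l}$ for all $j\ge0$.  Then $x_j=\rho^j$,
where $\rho>0$ solves $\sum_l\mu_l\rho^l=1$.

\begin{proposition}\label{prop:few}
  Fix $s_1>0$.  For all sufficiently small~$p$ we have $b_n<b_{n-1}$
  whenever $1\le n\le s_1/p$.
\end{proposition}

\begin{proof}
  Otherwise there are a sequence $p\to0$ and indices $n=n(p)$ with
  $np\to s\in[0,s_1]$ and $f_{n-1}/f_n\le np$.  For fixed~$n$, the
  recursion~\eqref{eq:f} shows that $f_{n-1}/f_n$ has a positive limit as
  $p\to0$.  Hence $n\to\infty$ along our sequence.

  By~\eqref{eq:f} we have $f_m\ge q^{m-1}f_{m-1}$, and so
  $f_{n-j}/f_n\le q^{-nj}\le C^j$ for $0\le j\le n$.  Pass to a
  subsequence on which $f_{n-j}/f_n\to x_j$ for every~$j$.  Dominated
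  convergence in~\eqref{eq:f} gives
  \[
    x_0=1,\qquad x_j=e^{-s}\sum_{l\ge1}\frac{x_{j+l}}{l!}\quad(j\ge0).
  \]
  Shanbhag's lemma yields $x_1=\log(1+e^s)>s$.  This contradicts
  $f_{n-1}/f_n\le np$.
\end{proof}

\section{The oscillation of the greedy value}\label{sec:osc}

\subsection{The Poisson transform}

Let $F(u):=\sum_nf_nu^n$ and $\beta(u):=e^{-u/p}F(u)$.  Both functions
are entire.  For $u>0$, $\beta(u)$ is the winning probability of \All{}
when the number of coins is Poisson with mean $u/p$.  For $\Re u>0$ put
\[
  \Pi(u):=\prod_{j\ge1}\bigl(1-e^{-u/q^j}\bigr),\qquad
  g(u):=e^{-u/p}\,\Pi(u),\qquad
  \Theta(u):=\sum_{k\in\mathbb Z}g(q^ku).
\]
The identity $\Pi(qu)=(1-e^{-u})\Pi(u)$ shows that $\Pi(q^ku)$ tends to
zero faster than geometrically as $k\to\infty$.  The last series
therefore converges locally uniformly, and $\Theta(qu)=\Theta(u)$.
Since $q^{-j}\ge1+jh$, we also have
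\begin{equation}\label{eq:Pi}
  |\log\Pi(u)|\le2\sum_{j\ge1}e^{-x(1+jh)}\le\frac{2e^{-x}}{h}
  \qquad(\Re u\ge x\ge1).
\end{equation}

\begin{lemma}\label{lem:poisson}
  For every $p\in(0,1)$,
  \begin{align}
    F(u)&=\sum_{k\ge0}\ \prod_{0\le j<k}\bigl(e^{q^ju}-1\bigr)
      &&(u\in\mathbb C),\label{eq:F}\\
    \Pi(u)\beta(u)&=\Theta(u)-\sum_{k\ge1}g(u/q^k)
      &&(\Re u>0).\label{eq:beta}
  \end{align}
  The logarithmic mean $\bar b$ exists and equals
  $h^{-1}\int_q^1\Theta(u)\,du/u$.
\end{lemma}

\begin{proof}
  The recursion~\eqref{eq:f} says that $F(u)=1+(e^u-1)F(qu)$.  It follows
  that $\Pi(u)\beta(u)=g(u)+\Pi(qu)\beta(qu)$.  Iterating these two
  identities gives \eqref{eq:F} and~\eqref{eq:beta}.

  For fixed~$p$, \eqref{eq:beta} implies $\beta(u)-\Theta(u)\to0$ as
  $u\to+\infty$.  If $Y$ is Poisson with mean~$n$, termwise integration
  gives
  \[
    \int_0^{np}\bigl(\beta(u)-e^{-u/p}\bigr)\frac{du}{u}
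    =\sum_{k\ge1}\frac{b_k}{k}\,\Prob(Y\ge k)
    =\sum_{k=1}^n\frac{b_k}{k}+O(1).
  \]
  Divide by $\log n$ and let $n\to\infty$.
\end{proof}

\subsection{Two saddle points}

\begin{proposition}[Mean and first harmonic]\label{prop:osc}
  As $p\to0$,
  \begin{equation}\label{eq:mean}
    \bar b\sim\sqrt{\frac{\pi}{h\log2}}\;e^{-\kappa/h}.
  \end{equation}
  There are constants $\vartheta_0\in(0,\gamma/(16\pi)]$, $\eta>0$ and
  $\gamma'\in\mathbb R$ such that, uniformly for
  $|\arg u|\le\vartheta_0$,
  \begin{equation}\label{eq:Theta}
    \Theta(u)/\bar b
    =1+\zeta u^{-i\omega}+\overline\zeta u^{i\omega}+O(\eps^{1+\eta}),
  \end{equation}
  where $\zeta=\zeta(p)$ satisfies
  $\zeta\sim-\sqrt{u_0/u_1}\;\eps\,e^{i\gamma'/h}$.
\end{proposition}

Our contour of integration will enter the left half-plane, where $\Pi$
is not defined.  We therefore begin by removing a log-periodic factor
from~$\Pi$.  Such factors are classical for products of this type;
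compare de Bruijn~\cite{dB}.

\begin{proof}
  \emph{Step 1 (a product that can be continued).}
  Let $D:=\mathbb C\setminus\{iy:y\in\mathbb R,\ |y|\ge2\pi\}$.  On this
  star-shaped domain let $\ell(u):=\log((1-e^{-u})/u)$, with
  $\ell(0)=0$.  For $u\in D\setminus\{0\}$ and $-\pi<\arg u\le\pi$,
  define
  \[
    \widetilde\Pi(u):=\exp\Bigl(-\frac{\log^2u}{2h}-\frac{\log u}{2}
        -\sum_{j\ge0}\ell(q^ju)\Bigr),\qquad
    \tilde g(u):=e^{-u/p}\,\widetilde\Pi(u).
  \]
  Substituting $\log(qu)=\log u-h$ gives
  $\widetilde\Pi(qu)=(1-e^{-u})\widetilde\Pi(u)$.

  The trapezoidal rule states that
  \begin{equation}\label{eq:trap}
    \sum_{j\ge0}G(jh)=\frac1h\int_0^\infty G+\frac{G(0)}2
      +O\Bigl(h\int_0^\infty|G''|\Bigr)
  \end{equation}
  when $G$ and $G''$ are integrable.  Applied to $G(x)=\ell(ue^{-x})$, it
  gives
  \begin{equation}\label{eq:gtilde}
    \tilde g(u)=\exp\Bigl(\frac{S(u)}h-\frac{v(u)}2+O(h)\Bigr),
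  \end{equation}
  uniformly for nonzero $u$ in any compact subset of~$D$, where
  \[
    S(u):=-u-\tfrac12\log^2u-\int_0^u\ell(z)\frac{dz}z,\qquad
    v(u):=u+\log u+\ell(u).
  \]
  Note that $uS'(u)=-v(u)$ and that $v$ is a branch of $\log(e^u-1)$.
  For $\Re u>0$ it is $u+\log(1-e^{-u})$, with the principal logarithm.

  \emph{Step 2 (the periodic factor).}
  The function $\Lambda:=\log\Pi-\log\widetilde\Pi$ is holomorphic for
  $\Re u>0$ and real for $u>0$, and $\Lambda(qu)=\Lambda(u)$.  Since
  $\gamma<\pi^2$, we can fix
  $\vartheta_1\in(\arctan2\pi,\pi/2)$ and
  $\vartheta_0\in(0,\gamma/(16\pi)]$ with
  \[
    2\pi(\vartheta_1-\vartheta_0)>\gamma.
  \]
  In particular $\vartheta_0<\frac12$.  On the set $1\le|u|\le2$,
  $|\arg u|\le\vartheta_1$, both $\log\Pi$ and $\log\widetilde\Pi$ are
  $O(1/h)$.  By periodicity, $\Lambda=O(1/h)$ in the whole sector
  $|\arg u|\le\vartheta_1$.

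  Expand $\Lambda(u)=\sum_m\Lambda_mu^{-im\omega}$ as a Fourier series in
  $\log u$.  Computing the coefficients on the rays
  $\arg u=\pm\vartheta_1$ gives
  $|\Lambda_m|\le Ch^{-1}e^{-|m|\omega\vartheta_1}$.  Hence
  \begin{equation}\label{eq:Lambda}
    \Lambda(u)=\Lambda_0+O(\eps^{1+\eta})\qquad(|\arg u|\le\vartheta_0).
  \end{equation}
  From $\tilde g=e^{-\Lambda}g$ and~\eqref{eq:Pi} we also obtain
  \begin{equation}\label{eq:tail}
    |\tilde g(u)|\le e^{(C-\Re u)/h}
    \qquad(\Re u\ge1,\ |\arg u|\le\vartheta_1).
  \end{equation}
  The periodic function $e^{-\Lambda(u)}\Theta(u)=\sum_k\tilde g(q^ku)$
  has the Fourier series
  \begin{equation}\label{eq:Bm}
    e^{-\Lambda(u)}\Theta(u)=\sum_{m\in\mathbb Z}B_mu^{-im\omega},
    \qquad
    B_m=\frac1h\int_0^\infty\tilde g(u)\,u^{im\omega}\,\frac{du}u,
  \end{equation}
  with $B_{-m}=\overline{B_m}$.

  \emph{Step 3 (the contours).}
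  By~\eqref{eq:gtilde}, the phase function for $B_m$ is
  $S_m(u):=S(u)+2\pi im\log u$, and
  \[
    dS_m=(2\pi im-v)\,\frac{du}{u}.
  \]
  For $m=0,1$ we have $v(u_m)=2\pi im$, so $S_m'(u_m)=0$ and
  $S_m''(u_m)=-2/u_m$.  On the positive axis, $S_0$ increases up to $u_0$
  and decreases afterwards.  For $m=1$, consider the following path
  from $0$ to~$\infty$.
  \begin{enumerate}[(a)]
  \item Go from $0$ to $-2\pi$ along the ray $\arg u=\pi$.  On any ray,
    $d\Re S_1=-\log|e^u-1|\;d\log|u|$.  Here $|e^u-1|<1$, so $\Re S_1$
    increases.
  \item Follow $u=2\pi e^{i\vartheta}$ as $\vartheta$ decreases from
    $\pi$ to $\pi/2$.  Here $d\Re S_1=(\Im v-2\pi)\,d\vartheta$.  At the
    start $\Im v=\pi$, and $\Re(e^u-1)<0$ before the endpoint.  Thus
    $|\Im v-\pi|<\pi/2$, and $\Re S_1$ increases.
  \item Follow $u=x+2\pi i$ for $0<x\le1$.  Here
    $v=\log(e^x-1)+2\pi i$, so
    \[
      d\Re S_1=-\frac{x\log(e^x-1)}{x^2+4\pi^2}\,dx .
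    \]
    Thus $\Re S_1$ increases up to $u_1$ and decreases afterwards.
  \item Go radially from $1+2\pi i$ to~$\infty$.  Here
    $|e^u-1|\ge e-1>1$, so $\Re S_1$ decreases.
  \end{enumerate}
  The only point of this path outside $D$ is $2\pi i$.  The singularity
  of $S_1'$ there is logarithmic, so $S_1$ extends continuously to it.
  We may therefore pass below $2\pi i$ on a small fixed arc and keep
  $u_1$ as the unique maximum of $\Re S_1$.  Call the resulting
  path~$\mathcal C$.  On it $\arg u\ge1$.

  The region between $\mathcal C$ and the positive axis lies in~$D$.
  In that region $\tilde g$ vanishes faster than every power at~$0$, and
  it obeys~\eqref{eq:tail} near~$\infty$.  By Cauchy's theorem, every
  $B_m$ may be computed along~$\mathcal C$.

  \emph{Step 4 (Laplace's method).}
  Use the positive axis for $B_0$ and $\mathcal C$ for $B_1$.
  By~\eqref{eq:tail}, the part outside a large fixed disc is
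  exponentially smaller than $e^{\Re S_m(u_m)/h}$.  On the remaining part
  \eqref{eq:gtilde} applies, and $\Re S_m\sim-\frac12\log^2|u|$ controls
  the endpoint~$0$.  Both paths cross their saddle horizontally, and
  $\Re(1/u_m)>0$.  Since $e^{-v(u_m)/2}=(-1)^m$, we get
  \begin{equation}\label{eq:laplace}
    B_m\sim\frac{(-1)^me^{S_m(u_m)/h}}{h\,u_m}
        \int_{\mathbb R}e^{-x^2/(hu_m)}dx
      =(-1)^m\sqrt{\frac{\pi}{hu_m}}\;e^{S_m(u_m)/h}
    \qquad(m=0,1).
  \end{equation}
  The same estimate with absolute values shows that
  $h^{-1}\int_{\mathcal C}|\tilde g(u)u^{i\omega}|\,|du/u|=O(|B_1|)$.
  As $\arg u\ge1$ on $\mathcal C$, it follows that
  \begin{equation}\label{eq:higher}
    |B_m|\le C|B_1|\,e^{-(m-1)\omega}\qquad(m\ge2).
  \end{equation}

  \emph{Step 5 (the constants).}
  For $\Re u>0$, differentiation shows that $S(u)$ differs by a constant
  from
  \[
    -u+\int_0^\infty\frac{\log(1-e^{-u-x})}{u+x}\,dx.
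  \]
  Consequently
  \[
    S_0(u_0)-\Re S_1(u_1)
    =2\pi\arg u_1+\int_{\log2}^\infty\log(1-e^{-x})
       \Bigl(\frac1x-\frac{x}{x^2+4\pi^2}\Bigr)dx=\gamma,
  \]
  where we used
  $2\pi\arg u_1=\int_{\log2}^\infty4\pi^2(x^2+4\pi^2)^{-1}dx$.  Thus
  $\zeta:=B_1/B_0$ has the stated asymptotics, with
  $\gamma':=\Im S_1(u_1)$.

  For $|\arg u|\le\vartheta_0$ we have
  $|u^{\pm i\omega}|\le e^{\omega\vartheta_0}\le\eps^{-1/8}$.
  By~\eqref{eq:higher}, the terms with $|m|\ge2$ in~\eqref{eq:Bm} sum to
  $O(B_0\eps e^{-\omega(1-2\vartheta_0)})$.  Together
  with~\eqref{eq:Lambda}, this proves~\eqref{eq:Theta} with
  $e^{\Lambda_0}B_0$ in place of~$\bar b$.  Averaging over a period on the
  positive axis gives $\bar b=e^{\Lambda_0}B_0(1+O(\eps^{1+\eta}))$, and
  \eqref{eq:Theta} follows.

  Finally, \eqref{eq:gtilde}, \eqref{eq:Lambda} and~\eqref{eq:laplace}
  give $\bar b\sim\sqrt{\pi/(hu_0)}\,g(u_0)$.  Applying~\eqref{eq:trap}
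  to $G(x)=\log(1-\exp(-u_0e^x))$, we find
  \[
    \log g(u_0)=-\frac{\log2}{p}
      +\frac1h\int_{\log2}^\infty\frac{\log(1-e^{-x})}{x}\,dx
      +\frac{\log2}{2}+O(h)=-\frac\kappa h+O(h).
  \]
  This proves~\eqref{eq:mean}.
\end{proof}

\section{Many coins: the greedy threshold}\label{sec:many}

\subsection{Trend and oscillation}

Let $\mathbf k=(k_1,k_2,\dots)$ range over the finitely supported
sequences of nonnegative integers, and put
$\sigma_{\mathbf k}:=\sum_jk_jq^{-j}$.  Then
$1/\Pi(u)=\sum_{\mathbf k}e^{-\sigma_{\mathbf k}u}$ for $\Re u>0$.  Define
\begin{equation}\label{eq:phiZ}
  \phi_n:=\sum_{\mathbf k:\,p\sigma_{\mathbf k}<1}
      (1-p\sigma_{\mathbf k})^n,
  \qquad
  Z_n:=2\zeta p^{-i\omega}\frac{n!}{\Gamma(n+1+i\omega)}.
\end{equation}
The first sum is finite.  The term $\mathbf k=0$ equals~$1$, and all
other terms decrease to zero as $n\to\infty$.  The terms with
$\sum_jk_j=1$ are $\lambda_j^n$, where
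\[
  \lambda_j:=1-p/q^j
\]
and $j\ge1$ is such that $\lambda_j>0$.  For the second quantity we have
\begin{equation}\label{eq:Zstep}
  Z_{n-1}=(1+i\omega/n)\,Z_n,
\end{equation}
so $|Z_n|$ is decreasing.  If $n\ge\gamma/(3h^2)$, then $\omega/n$ and
$\omega^3/n^2$ are $O(h)$, and Stirling's formula gives
\begin{equation}\label{eq:Zstirling}
  Z_n=2\zeta\exp\Bigl(-i\omega\log(np)+\frac{2\pi^2}{nh^2}+O(h)\Bigr).
\end{equation}

\begin{proposition}[Uniform expansion]\label{prop:uniform}
  There are constants $s_0,c,\eta>0$ such that, for all sufficiently
  small~$p$,
  \begin{align}
    b_n/\bar b&=\phi_n+O\bigl(\eps^{1/2}+e^{-cn/2}\bigr)
      &&\text{for all }n\ge s_0/p,\label{eq:rough}\\
    b_n/\bar b&=\phi_n+\Re Z_n+O(\eps^{1+\eta})
      &&\text{for all }n\ge\gamma/(3h^2).\label{eq:fine}
  \end{align}
\end{proposition}

\begin{proof}
  Let $s:=np\ge2$, $u:=se^{i\vartheta}$ and
  $c:=1-\cos\vartheta_0<\frac12$.  Cauchy's formula reads
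  \[
    b_n=\int_{-\pi}^{\pi}K_n(\vartheta)\beta(u)\,d\vartheta,\qquad
    K_n(\vartheta):=\frac{n!}{2\pi n^n}
        \exp\bigl(ne^{i\vartheta}-in\vartheta\bigr).
  \]
  Here $|K_n(\vartheta)|\le C\sqrt n\,e^{-n(1-\cos\vartheta)}$, so
  $\int|K_n|\le C$.  Call a quantity \emph{negligible} if it is
  $O(n^{3/2}e^{C/h-cn})$.  By~\eqref{eq:mean}, division by $\bar b$
  preserves this property.  If $n\ge s_0/p$ and $s_0$ is large enough,
  each negligible quantity below is $O(e^{-cn/2})$.

  \emph{Step 1 (restriction to an arc).}
  Let $|\vartheta|\ge\vartheta_0$ and $z_j:=q^ju$, so that
  $\sum_{j\ge0}|z_j|=n$.  At most $2n$ indices have $|z_j|>\frac12$.
  For these we use
  \[
    |e^{z_j}-1|\le e^{(1-c)|z_j|}\bigl(1+e^{-|z_j|/2}\bigr),
    \qquad
    \sum_{j:\,|z_j|>1/2}e^{-|z_j|/2}=O(1/h).
  \]
  For the other indices $|e^{z_j}-1|\le\frac23$.  By~\eqref{eq:F},
  $|F(u)|\le(2n+3)e^{(1-c)n+C/h}$.  So the range
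  $|\vartheta|\ge\vartheta_0$ contributes negligibly to~$b_n$.

  For $|\vartheta|\le\vartheta_0$ we have $\Re u\ge s/2\ge1$, and
  \eqref{eq:Pi} gives
  \[
    \sum_{k\ge1}\Bigl|\frac{g(u/q^k)}{\Pi(u)}\Bigr|
    \le e^{4/h}\sum_{k\ge1}e^{-n(1+kh)/2}\le e^{4/h-n/2}.
  \]
  By~\eqref{eq:beta}, we may replace $\beta$ by $\Theta/\Pi$ on this arc
  at negligible cost.

  \emph{Step 2 (the trend).}
  We claim that $\int_{-\vartheta_0}^{\vartheta_0}K_n/\Pi\,d\vartheta$
  differs negligibly from~$\phi_n$.  Expand $1/\Pi$ as above.  On the
  arc, the terms with $p\sigma_{\mathbf k}\ge1$ have total modulus at
  most $e^{-(s/2-1)/p}/\Pi(1)$, which is negligible.  There are at most
  $e^{1/p}/\Pi(1)\le e^{C/h}$ other terms.  Each of them satisfies
  \[
    \int_{-\pi}^{\pi}K_ne^{-\sigma_{\mathbf k}u}\,d\vartheta
      =(1-p\sigma_{\mathbf k})^n,
  \]
  and for $|\vartheta|\ge\vartheta_0$ the integrand has modulus at most
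  \[
    C\sqrt n\,e^{-n+n(1-p\sigma_{\mathbf k})\cos\vartheta}
    \le C\sqrt n\,e^{-cn}.
  \]
  This proves the claim.  Hence, for $n\ge s_0/p$,
  \begin{equation}\label{eq:remainder}
    \frac{b_n}{\bar b}=\phi_n
      +\int_{-\vartheta_0}^{\vartheta_0}K_n(\vartheta)\,
         \frac{\Theta(u)/\bar b-1}{\Pi(u)}\,d\vartheta+O(e^{-cn/2}).
  \end{equation}

  \emph{Step 3 (the oscillation).}
  The numerator in~\eqref{eq:remainder} is $O(\eps^{7/8})$
  by~\eqref{eq:Theta}.  If $s_0$ is large, \eqref{eq:Pi} gives
  $|1/\Pi(u)|\le\eps^{-1/4}$.  This proves~\eqref{eq:rough}.

  Now let $n\ge\gamma/(3h^2)$.  Then $e^{-cn/2}=O(\eps^2)$, and
  \eqref{eq:Pi} gives $1/\Pi(u)=1+O(\eps^{1/7})$.  Since
  $\frac78+\frac17>1$, the fraction in~\eqref{eq:remainder} equals
  $\zeta u^{-i\omega}+\overline\zeta u^{i\omega}+O(\eps^{1+\eta})$.
  With $x=u/p$ we have
  \[
    K_n(\vartheta)\,u^{-i\omega}\,d\vartheta
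      =p^{-i\omega}\frac{n!}{2\pi i}\,e^xx^{-n-1-i\omega}\,dx .
  \]
  Complete the arc to a Hankel contour, using the rest of the circle
  $|x|=n$ and the two sides of $(-\infty,-n]$.  The added parts are
  negligible, because $|x^{-i\omega}|\le e^{\pi\omega}$.  By Hankel's
  formula the completed integral is
  $p^{-i\omega}n!/\Gamma(n+1+i\omega)$.  The term $u^{i\omega}$ gives the
  complex conjugate, and \eqref{eq:fine} follows.
\end{proof}

\subsection{The critical window}

We measure the number of coins by $t_n:=nh-\gamma/h$, so that
$q^n=\eps e^{-t_n}$.  Put
\[
  t_*:=-\log\frac{2\pi A(e^\gamma-1)}{\gamma}\approx-10.26,\qquad
  \alpha=\alpha(p):=\frac{2\pi\log(\gamma/h)-\gamma'}{h}
      +\frac{\arg u_1}{2}.
\]

\begin{corollary}\label{cor:window}
  As $p\to0$, uniformly over those $n$ for which $t=t_n$ satisfies
  $|t|\le h^{-1/4}$,
  \begin{align}
    \frac{b_n-\bar b}{\bar b\,\eps}
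      &=\frac{e^{-t}}{e^\gamma-1}
        +A\cos\Bigl(\frac{2\pi t}\gamma+\alpha\Bigr)+o(1+e^{-t}),
      \label{eq:profile}\\
    \frac{b_{n-1}-b_n}{\bar b\,h\eps}
      &=\frac{2\pi A}{\gamma}\Bigl[e^{t_*-t}
        +\sin\Bigl(\frac{2\pi t}\gamma+\alpha\Bigr)\Bigr]+o(1+e^{-t}).
      \label{eq:slope}
  \end{align}
\end{corollary}

\begin{proof}
  In this range $nh^2\to\gamma$.  We have
  $\lambda_j/q=1-(e^h-1)(e^{jh}-1)$.  Therefore
  $(\lambda_j/q)^n\le e^{-jnh^2}$ whenever $\lambda_j>0$, and
  \begin{equation}\label{eq:lambda}
    (\lambda_j/q)^n\to e^{-j\gamma}\qquad\text{for each fixed }j.
  \end{equation}
  Moreover $y:=\sum_{j\ge1}e^{-np/q^j}\le e^{-np}/(nph)=O(q^n)$.  The
  terms of $\phi_n$ with $\sum_jk_j\ge2$ thus sum to at most
  $y^2+y^3+\dots=O(q^{2n})$, and likewise for $\phi_{n-1}$.  Using
  $\lambda_j^{n-1}-\lambda_j^n=pq^{-j}\lambda_j^{n-1}$ and dominated
  convergence in~$j$, we obtain
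  \[
    \phi_n-1\sim\frac{q^n}{e^\gamma-1},\qquad
    \phi_{n-1}-\phi_n\sim\frac{hq^n}{e^\gamma-1}.
  \]

  Next, $\log(np)=\log(\gamma/h)+ht/\gamma-h/2+O(h^{3/2})$.  We insert
  this into~\eqref{eq:Zstirling}.  The term $-h/2$ cancels the minus sign
  in the asymptotics of~$\zeta$, and we get
  \[
    Z_n=(A+o(1))\,\eps\,e^{-i(2\pi t/\gamma+\alpha)}.
  \]
  By~\eqref{eq:Zstep}, $\Re(Z_{n-1}-Z_n)=-(\omega/n)\Im Z_n$, where
  $\omega/n\sim2\pi h/\gamma$.  Both claims now follow
  from~\eqref{eq:fine}, whose error term is $o(h\eps)$.
\end{proof}

\begin{theorem}[The greedy threshold]\label{thm:threshold}
  The strategy \All{} is optimal for $n$ coins if and only if
  $n\le N(p)$.  As $p\to0$,
  \[
    N(p)=\frac{\gamma}{p^2}+O\Bigl(\frac1p\Bigr).
  \]
  More precisely, write $N(p)=\gamma/h^2+\tau(p)/h$.  Then
  \[
    \liminf_{p\to0}\tau(p)=t_*,\qquad
    t_*+\frac\gamma2\le\limsup_{p\to0}\tau(p)\le t_*+\gamma .
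  \]
\end{theorem}

\begin{proof}
  The first sentence is Lemma~\ref{lem:N}.  We begin by finding a
  constant $T$ such that $b_n<b_{n-1}$ whenever $t_n\le-T$.
  Proposition~\ref{prop:few} covers $n\le s_0/p+1$.  For
  $n\le\gamma/h^2$, the identity $\lambda_1/q=1-p^2/q^2$ gives
  \begin{equation}\label{eq:drop}
    \phi_{n-1}-\phi_n\ge(p/q)\lambda_1^{n-1}\ge hq^n/C.
  \end{equation}
  If $s_0/p\le n-1\le\gamma/(3h^2)$, then $q^n\ge q\eps^{1/3}$, so the
  error in~\eqref{eq:rough} is $o(hq^n)$.  Hence $b_n<b_{n-1}$ in this
  range.  If $n-1\ge\gamma/(3h^2)$, then $Z_{n-1}-Z_n=O(h\eps)$ by
  \eqref{eq:Zstep} and~\eqref{eq:Zstirling}.  For such $n$ with
  $t_n\le0$, \eqref{eq:fine} and~\eqref{eq:drop} give
  \[
    (b_{n-1}-b_n)/\bar b\ge h\eps\,\bigl(e^{-t_n}/C-C\bigr).
  \]
  This is positive for $t_n\le-T$ if $T$ is large.

  It remains to examine the bracket in~\eqref{eq:slope} for bounded~$t$.
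  The values $t_n$ are spaced $h$ apart.  Fix $\delta>0$.  For
  $t\le t_*-\delta$ the bracket is at least $e^\delta-1$.  At some $t_n$
  in $[t_*+\delta,t_*+\delta+\gamma]$ the sine is $-1+o(1)$, and there
  the bracket is at most $e^{-\delta}-1+o(1)$.  Thus
  $t_*-o(1)\le\tau(p)\le t_*+\gamma+o(1)$.  Since
  $h^{-2}=p^{-2}+O(1/p)$, the estimate for $N(p)$ follows.

  Finally, $\alpha(p)$ is continuous and tends to infinity, so it takes
  every value modulo $2\pi$ along some sequence $p\to0$.  If
  $2\pi t_*/\gamma+\alpha\equiv-\pi/2$, the bracket equals
  $e^{t_*-t}-\cos(2\pi(t-t_*)/\gamma)$.  This is negative immediately to
  the right of~$t_*$, so $\tau(p)\to t_*$ along that sequence.  If
  $2\pi t_*/\gamma+\alpha\equiv0$, the bracket is positive for all
  $t\le t_*+\gamma/2$, so eventually $\tau(p)>t_*+\gamma/2$.
\end{proof}

\section{Beyond the threshold: the gain from optimal play}\label{sec:gain}

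For $n>N(p)$ the maximum in~\eqref{eq:bellman} matters.  By declining
some heads, the player can move to a crest of the oscillation of~$b_n$.
By~\eqref{eq:Zstirling}, the amplitude near $n=\gamma/h^2$ exceeds the
amplitude at infinity by the factor $e^{2\pi^2/\gamma}\approx9.6$.  We
show that this larger amplitude can be secured, and that to leading
order nothing more can.

\begin{theorem}[The gain from optimal play]\label{thm:gain}
  As $p\to0$, the following hold.
  \begin{enumerate}[\rm(i)]
  \item The upper and lower limits of $b_n$ as $n\to\infty$ are
    $\bar b\,(1\pm(A_0+o(1))\eps)$.
  \item $W(p)=\bar b\,(1+(A+o(1))\eps)$.  In particular
    \[
      W(p)\sim\sqrt{\frac{\pi}{p\log2}}\;e^{\kappa/2-\kappa/p}.
    \]
  \item $\sup_n w_n/b_n=1+(2A+o(1))\eps$.
  \item There is an integer $n^*=\gamma/p^2+O(p^{-1}\log(1/p))$ with the
    following property.  The strategy that plays \One{} while more than
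    $n^*$ coins remain, and \All{} afterwards, wins with probability
    $\bar b\,(1+(A+o(1))\eps)$, uniformly in the initial number
    $n\ge n^*$ of coins.
  \end{enumerate}
\end{theorem}

\begin{proof}
  For fixed small~$p$ and $n\to\infty$, we have $\phi_n\to1$ and
  $Z_n\sim2\zeta(np)^{-i\omega}$.  The argument of the latter tends to
  $-\infty$ in steps that tend to zero.  Since $2|\zeta|\sim A_0\eps$,
  part~(i) follows from~\eqref{eq:fine}.  We prove (ii)--(iv) together.

  \emph{Step 1 (lower bounds).}
  Among the $n$ with $0\le t_n-2\log(1/h)\le\gamma$, let $n^*$ maximise
  the cosine in~\eqref{eq:profile}.  Then
  \[
    b_{n^*}=\bar b\,(1+(A+o(1))\eps),\qquad q^{n^*}\le h^2\eps.
  \]
  From any $n\ge n^*$, the strategy in~(iv) wins with probability at
  least
  \begin{equation}\label{eq:lower}
    b_{n^*}\prod_{m>n^*}(1-q^m)\ge b_{n^*}\bigl(1-q^{n^*}/p\bigr)
      =\bar b\,(1+(A+o(1))\eps).
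  \end{equation}
  This gives the lower bounds in (ii) and~(iv).  For
  $n=n^*+\lfloor\gamma/(2h)\rfloor$, \eqref{eq:profile} gives
  $b_n=\bar b\,(1-(A+o(1))\eps)$.  Comparing with~\eqref{eq:lower} gives
  the lower bound in~(iii).

  \emph{Step 2 (long jumps).}
  For a constant $K>e$ put $n_1:=\lfloor(1-Kp)N\rfloor$.  If $n>N$ and
  $J_n<n_1$, then more than $Kpn$ heads have appeared.  By Chernoff's
  bound this has probability at most $(e/K)^{Kpn}$.  By~\eqref{eq:mean}
  and Theorem~\ref{thm:threshold}, $\bar b\ge q^{Cn}$ for $n>N$.  We can
  therefore fix $K$ so that
  \begin{equation}\label{eq:jump}
    \Prob(J_n<n_1)\le\bar b\,q^{2n}\qquad(n>N).
  \end{equation}
  By Theorem~\ref{thm:threshold} again, there is a constant $T$ with
  $|t_n|\le T$ for $n_1\le n\le N$.

  \emph{Step 3 (a decreasing supersolution).}
  Fix $\delta>0$, and then fix $k\ge1$ with
  $e^T\sum_{j>k}e^{-j\gamma}<\delta/2$.  For small~$p$ we have
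  $q^2\le\lambda_j<1$ for $1\le j\le k$.  Hence
  \[
    \psi_n:=1+(A+\delta)\eps+\sum_{j=1}^k\lambda_j^n
  \]
  is decreasing in~$n$.  We claim that, for small~$p$,
  \begin{equation}\label{eq:upper}
    w_n\le\bar b\,\psi_n\qquad\text{for all }n\ge n_1.
  \end{equation}
  For $n_1\le n\le N$ we have $w_n=b_n$, and the claim follows from
  \eqref{eq:profile}, \eqref{eq:lambda} and the choice of~$k$.

  For $n>N$ we use induction.  Since $p+q\lambda_j=\lambda_{j-1}$, where
  $\lambda_0=q$, we have $\E[\lambda_j^{J_n}]=\lambda_{j-1}^n$.  As
  $\psi_n\ge1$, it follows that
  \[
    \E[\psi_{J_n};\,J_n<n]=\psi_n+q^n-\lambda_k^n-q^n\psi_n
      \le\psi_n-q^{2n}.
  \]
  When $n_1\le J_n<n$, the maximum in~\eqref{eq:bellman} is at most
  $\bar b\,\psi_{J_n}$, by the induction hypothesis and the monotonicity
  of~$\psi$.  When $J_n<n_1$, it is at most~$1$.  So
  by~\eqref{eq:jump},
  \[
    w_n\le\bar b\,(\psi_n-q^{2n})+\Prob(J_n<n_1)\le\bar b\,\psi_n .
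  \]
  This proves~\eqref{eq:upper}.

  \emph{Conclusion.}
  For $n\ge n^*$ we have $\psi_n\le1+(A+\delta+kh^2)\eps$.  As $\delta$
  is arbitrary, this gives the upper bounds in (ii) and~(iv).  The last
  formula in~(ii) then follows from~\eqref{eq:mean}.

  In~(iii), only $n>N$ needs attention.  For these~$n$,
  \eqref{eq:upper} gives $w_n\le\bar b\,(\phi_n+(A+\delta)\eps)$.  Since
  $|Z_n|\le|Z_N|=(A+o(1))\eps$, \eqref{eq:fine} gives
  $b_n\ge\bar b\,(\phi_n-(A+o(1))\eps)$, uniformly in $n>N$.  As
  $\phi_n\ge1$, we conclude that $w_n/b_n\le1+(2A+\delta+o(1))\eps$.
\end{proof}

\section{Comparison with numerical data}\label{sec:numerics}

Our theorems give no error bound at a specified value of~$p$, so the
following comparisons with Table~1 of~\cite{Pf} are only consistency
checks.

For $p=0.25$ and $p=0.35$, the right side of~\eqref{eq:mean} is about
$0.0723$ and $0.2235$.  The tabulated values of $w_{20}$ are $0.0732$
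and $0.2276$.  The lower edge $\gamma/h^2+t_*/h$ of the window in
Theorem~\ref{thm:threshold} is about $70$ and~$23$.  This agrees with the
absence of any increase up to $n=20$ in those two columns.

The oscillation is nevertheless present in the data.  For $p=0.35$ we
have $\phi_n=1+\lambda_1^n+\lambda_2^n$.  If $\bar b$ is approximated by
$b_{20}/\phi_{20}$, the table gives
$b_n/\bar b-\phi_n\approx7\cdot10^{-6}$ at $n=9$ and
$-8\cdot10^{-7}$ at $n=13$.  With the leading term for~$\zeta$, the
corresponding values of $\Re Z_n$ are about $6\cdot10^{-6}$ and
$-8\cdot10^{-7}$.

\section{Discussion}\label{sec:discussion}

\emph{(a) The gain lies beyond all orders in $p$.}
By Theorem~\ref{thm:gain}(iii), no expansion of $w_n/b_n$ in powers
of~$p$ distinguishes optimal from greedy play, however $n$ depends
on~$p$.  The saddle point that does distinguish them can already be seen
at $p=0$.  There the recursion~\eqref{eq:f} has generating function
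$1/(2-e^u)$, which enumerates ordered set partitions.  Its dominant pole
is~$u_0$, and its next poles are $u_1$ and $\overline{u_1}$.

\emph{(b) Open questions.}
We have not made ``sufficiently small~$p$'' explicit.  Doing so would
require, in particular, a quantitative replacement for the compactness
argument in Proposition~\ref{prop:few}.  It is also natural to ask
whether the greedy threshold has order $p^{-2}$ in van Doorn's game, and
whether re-rolling a top face first pays at order $d^2$ dice in
Breitner's game with $d$-sided dice.  At $p=\frac16$ the lower edge of
our window is about $207$, which is suggestive in view of the example
with $200$ dice.  In those games, however, play continues after a round
without a success.  The product formula~\eqref{eq:F} is then lost, and
our proofs do not apply.

\end{document}
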